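# Simultaneously Optimal Oracle Complexities for Constrained Bilinear Saddle-Point Problems on Simplices and $\ell_r$ Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithms, how many gradient evaluations and matrix-vector products are needed to solve $\min_{x\in X}\max_{y\in Y}F(x)+x^{\rm T}Hy-G(y)$ on simplices and $\ell_r$ balls. One deterministic algorithm calls each of the three oracles only as often as it would if the other two terms were absent. On simplices, $k$ calls give a duality gap of $\tilde{\mathcal O}(L/k^2+L_H/k^{3/2})$ in the $\ell_1$ geometry and $\tilde{\mathcal O}(L/k^3+L_H/k^2)$ in the Euclidean geometry. Both rates are optimal. The algorithm keeps the averaging step of accelerated mirror descent and replaces the mirror map by a forecast. Only oracle calls are counted, and no bound on running time is claimed.

## I. INTRODUCTION

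A constrained bilinear saddle-point problem (BSPP) couples two smooth convex costs through a matrix and confines the players to convex sets. Affinely constrained optimization and two-network zero-sum games have this form. Li, Zeng and Pavel [1] designed a primal-dual accelerated mirror-descent dynamics for it, with simplex constraints as a leading example. They proved an $\mathcal O(1/t^2)$ rate in continuous time and left discretization open. Continuous time can be rescaled, so the question behind their result is how much acceleration is available per oracle call.

Let $L$ bound the smoothness constants and $L_H$ the norm of the matrix. Mirror methods achieve $\mathcal O(L/k^2+L_H/k)$ [2], which is optimal on Euclidean balls [3]. Sliding methods distribute this cost among the oracles [4]–[6].

On simplices, each term is now known to admit a faster method when it appears alone. Matrix games with bounded entries have the rate $\tilde\Theta(k^{-3/2})$ [7], [8]. Euclidean-smooth minimization has the rate $\tilde\Theta(k^{-3})$ [11], following the nonsmooth results of [9], [10]. For the full problem in the Euclidean geometry, [12, App. G] gives $\tilde{\mathcal O}((L+L_H)/k^2)$ by treating it as a monotone variational inequality, which leaves the smooth terms unaccelerated. These methods use different notions of center and of progress. To our knowledge, it was not known whether their rates can be attained together.

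The contributions are as follows.

a) We give one algorithm with a separate bound for each oracle (Theorem 1). The gradient bounds hold on all compact convex sets and for all norms. The coupling enters them only through logarithms.

b) We show that the three bounds are simultaneously optimal on simplices and $\ell_r$ balls (Theorem 2). Up to logarithms, the gaps after $k$ calls are:

| Sets | Geometry | Earlier bound | Optimal rate |
|---|---|---|---|
| two simplices | $\ell_1$ | $L/k^2+L_H/k$ [2] | $L/k^2+L_H/k^{3/2}$ |
| two simplices | Euclidean | $(L+L_H)/k^2$ [12] | $L/k^3+L_H/k^2$ |
| simplex and ball | Euclidean | $L/k^2+L_H/k$ [2] | $L_F/k^3+L_G/k^2+L_H/k^{3/2}$ |

c) We derive discrete-time bounds for versions of the two network problems of [1].

Section II collects two martingale inequalities. Section III states the problem and the algorithm, and Section IV analyzes them. Section V treats networks, and Section VI concludes.

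## II. PRELIMINARY BACKGROUND

We write $|\cdot|$ for the Euclidean norm, $B_r^p$ for the unit $\ell_r$ ball of $\mathbb R^p$, and $\Sigma^p$ for the simplex. The letter $C$ denotes absolute constants. For a differentiable convex $f$, let $\ell_m$ be its tangent affine function at $m$, and let $D_f(x,m)=f(x)-\ell_m(x)$. If $f$ is $L$-smooth on $\mathbb R^p$ for a norm $\Vert\cdot\Vert$, then [13, Th. 2.1.5]
$$\frac1{2L}\Vert\nabla f(x)-\nabla f(m)\Vert_*^2\le D_f(x,m)\le \frac L2\Vert x-m\Vert^2. \tag{1}$$

Let $K$ be a compact convex subset of a finite-dimensional normed space. A *$\sigma$-tree of depth $n$* in $K$ assigns a 1-Lipschitz affine function $d_e$ to every sign string $e$ of length less than $n$. It is required that for each $e\in\{\pm1\}^n$, some $x\in K$ satisfies $e_j\,d_{e_1\dots e_{j-1}}(x)\ge\sigma$ for all $j$. This is sequential fat-shattering [14].

Let $\sigma_n(K)$ be the supremum of such $\sigma$. It is nonincreasing in $n$, and $\sigma_1(K)={\rm diam}(K)/2$. Put $S_n(K)=\sum_{j\le n}\sigma_j(K)$.

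In the next two lemmas, $\mathcal G_1\subset\dots\subset\mathcal G_{n+1}$ is a filtration on a finite probability space, $x^\star$ is a random point of $K$, and $\zeta_j=\mathbb E[x^\star|\mathcal G_j]$. The proofs are in the Appendix.

**Lemma 1.** If each $d_j$ is a $\mathcal G_{j+1}$-measurable 1-Lipschitz affine function, then
$$\mathbb E\sum_{j\le n}\Big[d_j(\zeta_j)-d_j(x^\star)-\tfrac13|d_j(x^\star)|\Big]\le\Gamma_n(K):=C\log(2n)\,S_n(K).$$

**Lemma 2.** Let $K\subset B_r^p$ with $r\in[1,2]$. If the vectors $e_j$ are $\mathcal G_{j+1}$-measurable and pairwise orthogonal, with $|e_j|\le1$, then
$$\mathbb E\sum_{j\le n}\langle e_j,\zeta_j-x^\star\rangle\le\gamma_n(r):=Cn^{1-1/r}\log(2n).$$

## III. PROBLEM SETUP AND ALGORITHM

### A. Problem Formulation

We study
$$\min_{x\in X}\max_{y\in Y}\ \mathcal L(x,y):=F(x)+x^{\rm T}Hy-G(y). \tag{2}$$
The $F$-oracle returns $F(x)$ and $\nabla F(x)$, and the $G$-oracle is analogous. The $H$-oracle returns $Az:=(Hy,-H^{\rm T}x)$ for any $z=(x,y)$. The matrix $A$ is skew-symmetric. Superscripts $x$ and $y$ denote the two parts of a vector.

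With $Z=X\times Y$ and $R(z)=F(x)+G(y)$, define
$$Q(m,z)=R(m)-R(z)-\langle Am,z\rangle,\qquad {\rm Gap}(m)=\max_{z\in Z}Q(m,z).$$
Thus ${\rm Gap}(m)=\max_y\mathcal L(m^x,y)-\min_x\mathcal L(x,m^y)$.

**Assumption 1.** The sets $X\subset\mathbb R^p$ and $Y\subset\mathbb R^q$ are nonempty, compact and convex. The functions $F$ and $G$ are convex on the whole space, with smoothness constants $L_F,L_G>0$ for arbitrary norms $\Vert\cdot\Vert_X$ and $\Vert\cdot\Vert_Y$. Diameters and trees refer to these norms.

**Assumption 2.** One of the following holds with $L_H>0$.

(a) $X\subset B_r^p$ and $Y\subset B_s^q$ with $r,s\in[1,2]$, and the spectral norm of $H$ is at most $L_H$. Put $\kappa=1/r+1/s$.

(b) $X\subset\Sigma^p$, $Y\subset\Sigma^q$, and $|H_{il}|\le L_H$ for all entries. Put $\kappa=3/2$.

(c) For some pair of norms, $|x^{\rm T}Hy|\le L_H\Vert x\Vert\Vert y\Vert$, and $X,Y$ carry 1-strongly convex generating functions with values in $[0,1]$. Put $\kappa=1$.

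**Remark 1.** The quantity ${\rm Gap}$ dominates the gap of [1], which is evaluated at a fixed saddle point. Strict convexity and uniqueness are not required. Unlike [1], we assume compact sets and smoothness on the whole space.

Let $\Delta=L_F{\rm diam}(X)^2+L_G{\rm diam}(Y)^2+16L_H$. For $0<\varepsilon<\Delta$, define
$$N_F=\min\{n\ge1: L_FS_n(X)^2\le\varepsilon n^3\},\qquad N_H=1+(L_H/\varepsilon)^{1/\kappa},$$
and define $N_G$ like $N_F$. The notation $\tilde{\mathcal O}$ hides a fixed power of $\log(p+q+\Delta/\varepsilon)$.

### B. Accelerated Algorithm Design

The algorithm runs in phases. A phase turns a point $m_0$ with gap at most $2\varepsilon$ into a point with gap at most $\varepsilon$.

*Parameters.* Let $\mu\ge2$ be the least integer with $2^\mu\ge11\mu^3\Delta/\varepsilon$, and put $\Lambda=11\mu^3$. Choose integers $n_F,n_G,n_H$ such that
$$8L_F\Lambda^3\Gamma_{n_F}(X)^2\le\varepsilon n_F^3,\quad 8L_G\Lambda^3\Gamma_{n_G}(Y)^2\le\varepsilon n_G^3,\quad C_1L_H\Lambda^2\lambda^2\le\varepsilon n_H^\kappa. \tag{3}$$
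Here $\lambda=2\log(n_H+p+q)$, and $C_1$ is a large absolute constant. Since $S_n/n$ is nonincreasing, each condition holds for all $n_i$ above a threshold $\tilde{\mathcal O}(N_i)$.

Round the three numbers up, in increasing order, so that the smallest one and the two successive ratios are multiples of $\mu$. Then still $n_i=\tilde{\mathcal O}(N_i)$. Put $n=\max_i n_i$, $h=\Lambda/n$ and $h_i=\Lambda/n_i$.

*Steps and blocks.* The state is $(W,Wm)$, initially $(1,m_0)$. There are $n$ *ordinary steps*. At such a step $t$, the algorithm announces a *forecast* $z_t\in Z$ and adds $(h,hz_t)$ to the state. This is the averaging equation of [1], with $z_t$ in place of the mirror point.

Oracle $i\in\{F,G,H\}$ divides the ordinary steps into $n_i$ consecutive blocks of equal length. The three partitions are nested, as in sliding methods [4], [5]. Blocks with the same parent are *siblings*, and so are the outermost blocks. Inner blocks are closed first.

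When a block $I$ of oracle $i$ ends, the state has moved during $I$ by some $(\alpha,\alpha\bar z)$, where $0<\alpha\le h_i$ and $\bar z\in Z$. This move is multiplied by a factor $\theta_I\in(0,1]$, chosen as follows.

*$F$-blocks.* Let $(W,Wm)$ be the state at the start of the block, and query $F$ at $m^x$ at that time. At the end of the block, put
$$m(a)=\frac{Wm+a\bar z}{W+a},\qquad J(a)=\Vert\nabla F(m(a)^x)-\nabla F(m^x)\Vert_*,\qquad \rho=\sqrt{2L_F\varepsilon h_F}.$$
Let $a^-$ be the weight accepted by the preceding sibling, or $0$ if there is none. Try
$$\bar a=\min\{\alpha,\ 2a^-+2^{1-\mu}h_F\}. \tag{4}$$
If $J(\bar a)\le2\rho$, accept $a=\bar a$. Otherwise find $a\in(0,\bar a)$ with $\rho\le J(a)\le2\rho$ by bisection, and call the block *clipped*. Set $\theta_I=a/\alpha$.

Since $W\ge1$, the function $J$ is $L_F{\rm diam}(X)$-Lipschitz. Also $h_FL_F{\rm diam}(X)/\rho\le2^{\mu/2}$. Hence a block costs $\mathcal O(\mu)$ calls. The $G$-blocks are treated in the same way.

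*$H$-blocks.* Just before the $j$th $H$-block, insert an extra step $\tau_j$ that leaves the state unchanged. It belongs to the ancestors of this block, but not to the block itself. Its forecast is the *anchor* $c_j$, and $Ac_j$ is queried at once.

At the end of the block, query $Av_j$, where $v_j=(\alpha/h_H)(\bar z-c_j)$, and set
$$\theta_j=1/\max\{1,\langle u_j,v_j\rangle\}.$$
The block is *clipped* if $\theta_j<1$. The vector $u_j$ satisfies $\langle u_j,v_j\rangle\ge0$ and depends on the case of Assumption 2.

(a) Let $P_j$ and $P_j'$ project onto the orthogonal complements of the $x$-parts and the $y$-parts of all $H$-queries up to and including $c_j$. With $0/0=0$, take
$$u_j=\frac1{h_H}\Big(\frac{P_jv_j^x}{\gamma_{n_H}(r)\,|P_jv_j^x|},\ \frac{P_j'v_j^y}{\gamma_{n_H}(s)\,|P_j'v_j^y|}\Big).$$
The matrix $H-P_jHP_j'$ is known from earlier answers. Hence so is $e_j=(P_jHP_j'v_j^y,\,-P_j'H^{\rm T}P_jv_j^x)$. Make a third query at $e_j$.

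(b) Let $u_j$ maximize $\langle u,v_j\rangle$ subject to
$$\sum_i\Big(c_{j,i}+\frac1{p+q}\Big)u_i^2\le\frac1{h_H^2n_H\lambda},\qquad \Vert u\Vert_\infty\le\frac1{h_H\lambda}.$$

(c) Let $u_j^x$ and $u_j^y$ be norming functionals of $v_j^x$ and $v_j^y$, divided by $h_H\sqrt{2n_H}$.

*Forecasts.* Fix a finite set $\mathcal N\subset Z$ whose distance from every point of $Z$ is less than $\delta$. Consider the following game. A designer chooses each forecast in $\mathcal N$. An adversary answers the resulting queries, keeping all answers so far consistent with some admissible instance. The designer wins if the final $m$ has gap at most $\varepsilon$ for every consistent instance. We prove that the designer has a winning strategy when $\delta$ is small. The algorithm follows that strategy.

## IV. MAIN RESULTS

The game has bounded length and perfect information, so one player has a winning strategy. Until the proof of Theorem 1, suppose that the adversary has one, and fix it. Each sequence of forecasts then determines a play. For each play, select a consistent instance and a point $z^\star=(x^\star,y^\star)\in Z$ such that the final $m$ satisfies
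$$Q(m,z^\star)>\varepsilon. \tag{5}$$

Let $\omega_t$ be the product of $\theta_I$ over the blocks containing step $t$. Let $\bar\omega_I$ be the product over the strict ancestors of $I$. An ordinary step has final weight $a_t=h\omega_t$, and sums over $t$ run over ordinary steps. For each oracle $i$, put
$$K_i=\sum_{\text{clipped } i\text{-blocks } I}\bar\omega_Ih_i.$$

We write $o(1)$ for terms that vanish with $\delta$, uniformly over adversaries. Uniformity holds because the number of steps is fixed, and one initial query bounds all gradients on $Z$.

The first lemma makes the forecasts conditional means of $z^\star$. Its fixed-point step comes from calibration [15]. Passing from an adversary to a stochastic process is standard in minimax regret analysis [16].

**Lemma 3.** There is a probability law on plays with the following property. Given the play, draw independent Bernoulli variables $b_I$ with means $\theta_I$, and put $b_t=\prod_{I\ni t}b_I$. Let $\mathcal G_t$ be generated by the forecasts before $t$ and by the $b_I$ of the blocks that start at or before $t$. Put $\zeta_t=\mathbb E[z^\star|\mathcal G_t]$. Then at every step, including anchor steps,
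$$|z_t-\zeta_t|\le\delta\quad\text{on }\{b_t=1\}.$$

*Proof:* We define the transition probabilities backward in $t$. Fix the forecasts before $t$. For $z\in\mathcal N$, let $w(z)>0$ and $w'(z)$ be the conditional means of $\omega_t$ and $\omega_tz^\star$ when $z_t=z$. For $\zeta\in Z$, let $\varphi_z(\zeta)$ be the probability vector proportional to $(\delta-|z-\zeta|)_+$. The map
$$\zeta\mapsto\sum_z\varphi_z(\zeta)w'(z)\Big/\sum_z\varphi_z(\zeta)w(z)$$
sends $Z$ continuously into itself. Take a Brouwer fixed point $\zeta$, and draw $z_t$ from $\varphi(\zeta)$. Then $|z_t-\zeta|\le\delta$, and $\zeta$ is the $\omega_t$-weighted conditional mean of $z^\star$.

The factors of blocks closed before $t$ are determined by the earlier forecasts. Their Bernoulli variables therefore carry no further information about the play. The event $b_t=1$ has likelihood $\omega_t$. By Bayes' rule, $\zeta_t=\zeta$ on this event. $\square$

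Two consequences are used repeatedly. In an expectation, $a_t$ may be replaced by $hb_t$ when it multiplies a function of the play. Also, for every bounded $\mathcal G_t$-measurable vector $g$,
$$\mathbb E\,b_t\langle g,z_t-z^\star\rangle=o(1). \tag{6}$$

Next we show that a phase either accumulates weight or clips often.

**Lemma 4.** Every play satisfies $\sum_ta_t+K_F+K_G+K_H\ge11$.

*Proof:* Call a block *productive* if it is clipped or has $\theta_I=1$. All $H$-blocks are productive. An unproductive $F$-block accepts $a=2a^-+2^{1-\mu}h_F<h_F$, and this cannot happen for $\mu$ consecutive siblings. The same holds for $G$. So at least a fraction $1/\mu$ of each family of siblings is productive.

Give each ordinary step the value $h$. Give an $i$-block $\theta_I$ times the total value of its children, plus $h_i$ if it is clipped. Number the levels $1,2,3$ from the inside. By induction, a productive $i$-block at level $l$ has value at least $h_i/\mu^{l-1}$. The outermost blocks thus have total value at least $\Lambda/\mu^3=11$. This total is the sum in the statement. $\square$

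We track the Lyapunov function
$$V=W\big(Q(m,z^\star)-\varepsilon\big)=V_F+V_G+V_H-\varepsilon W.$$
Here $V_F=W(F(m^x)-F(x^\star))$, $V_G$ is analogous, and $V_H=-W\langle Am,z^\star\rangle$. Let $[V_i]$ denote the change of $V_i$ over the phase.

The proof in [1] discards the term $D_F(x^\star,\cdot)$ by convexity. We keep it, because it pays for the absolute value in Lemma 1. Without that absolute value, the sum in Lemma 1 can be of order $\sqrt n$ even on a segment. Identity (7) below underlies the view of acceleration as averaging plus optimism [17], [18].

**Lemma 5.** $\mathbb E[V_F]\le2\varepsilon-\varepsilon\,\mathbb EK_F+o(1)$, and likewise for $G$.

*Proof:* We omit the superscript $x$. Consider an $F$-block $I$ that moves $m$ to $m^+=m(a)$. Put $g_I=\nabla F(m)$ and $d_I=\ell_{m^+}-\ell_m$. The function $d_I$ is $2\rho$-Lipschitz. Expanding $F(m)$ and $F(x^\star)$ around $m^+$ shows that the block changes $V_F$ by
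$$a\big[\langle g_I,\bar z-x^\star\rangle+d_I(\bar z)-d_I(x^\star)\big]-aD_F(x^\star,m^+)-WD_F(m,m^+). \tag{7}$$
If $I$ is clipped, (1) gives $WD_F(m,m^+)\ge\rho^2/(2L_F)=\varepsilon h_F$.

We have $d_I(x^\star)=D_F(x^\star,m)-D_F(x^\star,m^+)$. Hence (4) and (1) give
$$a|d_I(x^\star)|\le2a^-D_F(x^\star,m)+aD_F(x^\star,m^+)+2^{-\mu}h_F\Delta.$$
If $a^->0$, then $m$ is the endpoint of the preceding sibling. Summing over a family of siblings therefore yields
$$\sum aD_F(x^\star,m^+)\ge\tfrac13\sum\big(a|d_I(x^\star)|-2^{-\mu}h_F\Delta\big).$$

The function $V_F$ is convex in the state. So when an outer block multiplies its move by $\theta$, the resulting change of $V_F$ is at most $\theta$ times the original change. Thus $[V_F]$ is at most the sum of (7) with weights $\bar\omega_I$, and these weights are equal for siblings. Since $2^{-\mu}\Lambda\Delta\le\varepsilon$,
$$[V_F]\le\sum_I\sum_{t\in I}a_t\Big[\langle g_I,z_t-x^\star\rangle+d_I(z_t)-d_I(x^\star)-\tfrac13|d_I(x^\star)|\Big]+\varepsilon-\varepsilon K_F.$$

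The terms with $g_I$ have mean $o(1)$ by (6). For the others, fix a position within a block, and let $t_j$ be the ordinary step at this position in the $j$th $F$-block $I_j$. The function $b_{t_j}d_{I_j}$ is $\mathcal G_{t_{j+1}}$-measurable. Here and below, the last $\sigma$-algebra of a subsequence is the full one.

By Lemmas 1 and 3, this position contributes at most $2\rho h\,\Gamma_{n_F}(X)+o(1)$. There are $h_F/h$ positions, and $2\rho h_F\Gamma_{n_F}(X)\le\varepsilon$ by (3). $\square$

The same forecasts control the coupling. The use of a locally weighted Frobenius norm in case (b) is taken from [7].

**Lemma 6.** $\mathbb E[V_H]\le\varepsilon+o(1)$ and $\mathbb EK_H\le4+o(1)$.

*Proof:* By skew-symmetry, $[V_H]=\sum_ta_t\langle Az_t,z_t-z^\star\rangle$. Let $\hat A_j$ be any bounded skew-symmetric matrix determined by $\mathcal G_{\tau_j}$ and $c_j$. For $t$ in the $j$th $H$-block,
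$$\langle Az_t,z_t-z^\star\rangle=\langle Ac_j+\hat A_j(z_t-c_j),z_t-z^\star\rangle+\langle(A-\hat A_j)(z_t-c_j),c_j-z^\star\rangle.$$
Multiply by $hb_t$ and take expectations. The first term gives $o(1)$ by Lemma 3 and (6). In the second, average over the Bernoulli variables of block $j$ and its descendants, on which $\hat A_j$ does not depend. This gives $\mathbb E[V_H]=h_HE+o(1)$, where
$$E=\mathbb E\sum_jb_{\tau_j}\langle(A-\hat A_j)\theta_jv_j,\ c_j-z^\star\rangle.$$

Next, $\theta_j\langle u_j,v_j\rangle$ is nonnegative and equals $1$ on clipped blocks. Hence $K_H\le\sum_j\sum_{t\in\text{block }j}a_t\langle u_j,z_t-c_j\rangle$. For the steps $t_j$ at one fixed position in the $H$-blocks, put
$$M=\mathbb E\sum_jb_{t_j}\langle u_j,z_{t_j}-c_j\rangle.$$
There are $h_H/h$ positions. By (3), it suffices to prove
$$M\le4/h_H+o(1),\qquad E\le C_1L_Hh_H\lambda^2n_H^{2-\kappa}+o(1). \tag{8}$$
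Since $b_{t_j}=1$ implies $b_{\tau_j}=1$, Lemma 3 applies to both $z_{t_j}$ and $c_j$. We suppress the $o(1)$ terms below.

*Case (a).* The vectors $u_j^x$ are pairwise orthogonal, and so are the $u_j^y$. Write $\zeta_{t_j}-\zeta_{\tau_j}=(\zeta_{t_j}-z^\star)-(\zeta_{\tau_j}-z^\star)$. Applying Lemma 2 twice to each part gives $M\le4/h_H$.

Let $\hat A_j$ be the skew-symmetric matrix built from $H-P_jHP_j'$. Then $(A-\hat A_j)v_j=e_j$. Because of the third query, the $e_j^x$ are pairwise orthogonal, and so are the $e_j^y$. The choice of $\theta_j$ gives
$$\theta_j|e_j^x|\le L_Hh_H\gamma_{n_H}(s),\qquad \theta_j|e_j^y|\le L_Hh_H\gamma_{n_H}(r).$$
Lemma 2 yields $E\le2L_Hh_H\gamma_{n_H}(r)\gamma_{n_H}(s)$, which implies (8).

*Case (b).* Put $\eta(z,c)^2=\sum_i(\sqrt{z_i}-\sqrt{c_i})^2$. This is at most the relative entropy of $z$ with respect to $c$. Expected relative entropies telescope along a martingale. Hence the increments of $\zeta$ over disjoint time intervals satisfy
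$$\mathbb E\sum\eta^2\le\log p+\log q\le\lambda. \tag{9}$$
Since $|z_i-c_i|\le2\sqrt{c_i}\,|\sqrt{z_i}-\sqrt{c_i}|+(\sqrt{z_i}-\sqrt{c_i})^2$,
$$h_H\langle u_j,z-c_j\rangle\le2\eta(z,c_j)/\sqrt{n_H\lambda}+\eta(z,c_j)^2/\lambda.$$
With (9) and Cauchy–Schwarz, this gives $M\le3/h_H$.

Take $\hat A_j=\mathbb E[A|\mathcal G_{\tau_j}]$. Abbreviate $\zeta^j=\zeta_{\tau_j}$, $B_j=\hat A_{j+1}-\hat A_j$ and $\eta_j=\eta(\zeta^{j+1},\zeta^j)$. Both $v_j$ and $Av_j$ are $\mathcal G_{\tau_{j+1}}$-measurable, so $Av_j=\hat A_{j+1}v_j$. Therefore
$$E=\mathbb E\sum_jb_{\tau_j}\langle B_j\theta_jv_j,\ \zeta^j-\zeta^{j+1}\rangle.$$

The vector $\theta_jv_j$ lies in the polar of the set from which $u_j$ is chosen. So $\theta_jv_j=v'+v''$ with
$$\sum_i\frac{v_i'^2}{c_{j,i}+1/(p+q)}\le h_H^2n_H\lambda,\qquad \Vert v''\Vert_1\le h_H\lambda.$$
Define
$$w_i^j=\max\{1/(p+q),\zeta_i^1,\dots,\zeta_i^j\},\qquad T_j^2=\sum_{i,l}w_i^{j+1}w_l^{j+1}B_{j,il}^2.$$
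If $b_{\tau_j}=1$ and $\delta\le1/(p+q)$, then $c_{j,i}+1/(p+q)\le3w_i^{j+1}$. Moreover,
$$\sum_i(\zeta_i^{j+1}-\zeta_i^j)^2/w_i^{j+1}\le4\eta_j^2,\qquad \Vert\zeta^{j+1}-\zeta^j\Vert_1\le\sqrt8\,\eta_j.$$
Using Cauchy–Schwarz for $v'$ and $|B_{j,il}|\le2L_H$ for $v''$, we obtain
$$E\le Ch_H\,\mathbb E\sum_j\big(\sqrt{n_H\lambda}\,T_j+L_H\lambda\big)\eta_j. \tag{10}$$

It remains to bound $T_j$. Each entry of $\hat A_j$ is a martingale bounded by $L_H$, so $\mathbb E[\sum_{j\ge k}B_{j,il}^2\,|\,\mathcal G_{\tau_{k+1}}]\le5L_H^2$. Let $\Xi_j=\Vert w^j\Vert_1$, with $\Xi_0=1$ and final value $\Xi$. The weights are adapted and nondecreasing, so summation by parts gives $\mathbb E\sum_jT_j^2\le5L_H^2\,\mathbb E\Xi^2$.

By Doob's maximal inequality,
$$\mathbb E[\Xi-\Xi_{j-1}|\mathcal G_{\tau_j}]\le\sum_i\int_{1/(p+q)}^1\frac{\zeta_i^j}{\xi}\,{\rm d}\xi\le\lambda.$$
Since $(\Xi-1)^2\le2\sum_j(\Xi_j-\Xi_{j-1})(\Xi-\Xi_{j-1})$, we get $\mathbb E(\Xi-1)^2\le2\lambda^2$. Thus $\mathbb E\sum_jT_j^2\le CL_H^2\lambda^2$. Inserting this and (9) into (10) gives $E\le CL_Hh_H\lambda^2\sqrt{n_H}$.

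*Case (c).* Strong convexity gives $\mathbb E\sum\Vert\zeta_{t'}^x-\zeta_t^x\Vert^2\le2$ over disjoint intervals $[t,t']$. So $n_H$ such increments have expected total norm at most $\sqrt{2n_H}$, and likewise for $y$. Hence $M\le2/h_H$.

Take $\hat A_j=0$, and replace $z^\star$ by $\zeta_{\tau_{j+1}}$ in $E$. Both parts of $\theta_jv_j$ have norm at most $h_H\sqrt{2n_H}$. Therefore $E\le4L_Hh_Hn_H$. $\square$

We now combine the three estimates.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $0<\varepsilon<\Delta$. There is a deterministic algorithm that returns $m\in Z$ with ${\rm Gap}(m)\le\varepsilon$. It makes $\tilde{\mathcal O}(N_F)$ calls to the $F$-oracle, $\tilde{\mathcal O}(N_G)$ calls to the $G$-oracle, and $\tilde{\mathcal O}(N_H)$ calls to the $H$-oracle.

*Proof:* Consider a phase whose starting point has gap at most $2\varepsilon$ for every consistent instance. Suppose the adversary has a winning strategy. Initially $V\le\varepsilon$, and $W$ increases by $\sum_ta_t$. By Lemmas 5, 6 and 4, the final value of $V$ satisfies
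$$\begin{aligned}\mathbb EV&\le6\varepsilon-\varepsilon\,\mathbb E\Big[\sum_ta_t+K_F+K_G\Big]+o(1)\\&\le6\varepsilon-\varepsilon(11-4)+o(1)=-\varepsilon+o(1).\end{aligned}$$
But (5) gives $V>0$ on every play, a contradiction for small $\delta$. So the designer has a winning strategy. The phase makes $\mathcal O(\mu n_F)$, $\mathcal O(\mu n_G)$ and at most $3n_H$ calls to the three oracles.

To initialize, put $U=\nabla R+A$ and query it at any $z_0\in Z$. Let $m$ minimize $\langle U(z_0),\cdot\rangle$ over $Z$. For all $z\in Z$,
$$Q(m,z)\le\langle U(m),m-z\rangle\le\langle U(m)-U(z_0),m-z\rangle\le\Delta.$$
Now run $\lceil\log_2(\Delta/\varepsilon)\rceil$ phases, with targets $\dots,4\varepsilon,2\varepsilon,\varepsilon$. $\square$

The next theorem makes the three counts explicit and shows that none can be reduced.

**Theorem 2.** The following statements hold for small $\varepsilon$, up to logarithmic factors and constants depending on the exponents. The lower bounds concern deterministic algorithms in dimensions polynomially large in $1/\varepsilon$. Each holds even if the other two oracles are free. A ball $B_1$ may be replaced by a simplex.

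(i) Let $X=B_r^p$ and $\Vert\cdot\Vert_X=\Vert\cdot\Vert_\nu$, with $1\le r\le\nu\le2$. The algorithm makes $(L_F/\varepsilon)^{1/(2+2/r-2/\nu)}$ calls to the $F$-oracle, and this many are necessary. The same holds for $G$.

(ii) If $X$ and $Y$ are the full balls in case (a), or the full simplices in case (b), then $(L_H/\varepsilon)^{1/\kappa}$ calls to the $H$-oracle are necessary.

*Proof:* The map $(x',x'')\mapsto x'-x''$ sends $\Sigma^{2p}$ onto $B_1^p$. Its norm is at most $\sqrt2$ in every $\ell_\nu$ with $\nu\le2$. So lower bounds pass from $B_1$ to simplices.

(i) By [10, Th. 2], one can select points online from $n+1$ nested compact convex subsets of $B_r^p$ with total $\ell_\nu$ movement $\tilde{\mathcal O}(n^{1/2-1/r+1/\nu})$.

Given a $\sigma$-tree, descend it. At a node $d$, intersect the current set with $\{\pm d\ge\sigma\}$, choosing the sign for which $\pm d\le0$ at the selected point. The sets stay nonempty, and every move has length at least $\sigma$. Thus $n\sigma_n(X)$ obeys the movement bound. So does $S_n(X)$, up to one more logarithm. This gives the stated value of $N_F$.

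With $G=0$ and $H=0$, problem (2) is smooth minimization. Its error after $k$ calls is $\tilde\Omega(L_Fk^{-(2+2/r-2/\nu)})$ by [19], [20]; see also [11, Sec. 8].

(ii) Case (b) is the $\tilde\Omega(\varepsilon^{-2/3})$ lower bound for matrix games on simplices [8].

For case (a) we use a resisting chain, as in [3]. Suppose an algorithm makes $k$ queries to $H$, and put $n=k+2$. Let $(x_1,y_1)=0$. Let $(x_t,y_t)$ for $1<t<n$ be the queries, and let $(x_n,y_n)$ be the output.

After seeing $x_t$, choose a unit vector $f_t$ supported on the first $2n$ coordinates and orthogonal to $x_1,\dots,x_t,f_1,\dots,f_{t-1}$. Choose $g_t$ from the $y_t$ in the same way. Define
$$\mathcal L(x,y)=\frac{L_H}2\sum_{t=1}^n\langle g_t,y\rangle\big(\langle f_{t-1},x\rangle-\langle f_t,x\rangle\big),$$
where $\langle f_0,x\rangle$ stands for the constant $(2n)^{-1/r}$.

The matrix has norm at most $L_H$. We have $F=0$, and $G$ is linear and depends only on $g_1$. The answer to query $t$ involves only vectors of index at most $t$, so the construction is consistent.

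The points $x'=(2n)^{-1/r}\sum_tf_t$ and $y'=(2n)^{-1/s}\sum_tg_t$ are feasible by Hölder's inequality. The gap of the output is therefore at least
$$\mathcal L(x_n,y')-\mathcal L(x',y_n)=\tfrac12L_H(2n)^{-\kappa}.\qquad\square$$

**Remark 2.** For full balls in case (a), the exponent $2$ of [1] is attainable for ${\rm Gap}$ in discrete time exactly when $r=s=1$. In that case Euclidean-smooth terms even decay like $k^{-3}$. On simplices with only the entries of $H$ bounded, the exponent is $3/2$.

**Remark 3.** The forecasts come from backward induction, so Theorem 1 concerns oracle complexity only, as does the result of [9]. We have not obtained a polynomial-time implementation. The powers of the logarithms have not been optimized.

## V. DISTRIBUTED APPLICATIONS

In both applications the agents form a connected graph of diameter $D$, and one agent runs the algorithm. Each query is sent down a shortest-path tree, and the local answers are gathered on the way back. One oracle call thus takes at most $2D$ communication rounds. Messages contain only queries and answers. We take $\varepsilon$ small.

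### A. Constrained Distributed Optimization

Agent $i$ holds a differentiable convex cost $f_i$ and a set $\Omega_i=\{x\in\Sigma^p:B_ix\le b_i\}$. The goal is to minimize $f=\sum_if_i$ over $\bigcap_i\Omega_i$. Let $B$ and $b$ be the stacked data, and let $f^\star$ be the optimal value.

**Corollary 1.** Suppose $f$ is Euclidean $L$-smooth, $B$ has spectral norm at most $L_B$, and some optimal multiplier has norm at most $\varrho$. Then the agents can find $\hat x\in\Sigma^p$ with
$$f(\hat x)-f^\star\le\varepsilon,\qquad|(B\hat x-b)_+|\le\varepsilon.$$
Each agent evaluates $\tilde{\mathcal O}((L/\varepsilon)^{1/3})$ gradients and $\tilde{\mathcal O}(((\varrho+1)L_B/\varepsilon)^{2/3})$ products with $B_i$ and $B_i^{\rm T}$.

*Proof:* Use case (a) with $r=1$, $s=2$, $Y=\{y\ge0:|y|\le1\}$ and $\mathcal L=f(x)+(\varrho+1)y^{\rm T}(Bx-b)$. A gap of at most $\varepsilon$ gives $f(\hat x)-f^\star+(\varrho+1)|(B\hat x-b)_+|\le\varepsilon$. Duality gives $f(\hat x)-f^\star\ge-\varrho|(B\hat x-b)_+|$. Both claims follow. $\square$

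The two errors thus decay like $k^{-3/2}$ in the number of calls, up to logarithms. The corresponding estimate in [1], for general local sets, is $\mathcal O(1/t)$ in continuous time.

### B. Two-Network Bilinear Zero-Sum Games

Two networks choose common mixed strategies $x\in\Sigma^p$ and $y\in\Sigma^q$. Their agents hold costs $f_i$ and $g_j$, and each link between the networks carries a matrix $H_{ij}$. This is problem (2) with $F=\sum_if_i$, $G=\sum_jg_j$ and $H=\sum_{i,j}H_{ij}$. Theorems 1 and 2 give the following.

**Corollary 2.** An $\varepsilon$-Nash equilibrium can be found with the counts below. They are simultaneously optimal up to logarithms.

| Geometry | Gradients per agent, network 1 | Gradients per agent, network 2 | Products per link |
|---|---|---|---|
| $\ell_1$ smoothness, bounded entries | $(L_F/\varepsilon)^{1/2}$ | $(L_G/\varepsilon)^{1/2}$ | $(L_H/\varepsilon)^{2/3}$ |
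| Euclidean | $(L_F/\varepsilon)^{1/3}$ | $(L_G/\varepsilon)^{1/3}$ | $(L_H/\varepsilon)^{1/2}$ |

## VI. CONCLUSION

On simplices and $\ell_r$ balls, in the geometries considered here, a constrained BSPP needs no more calls to any oracle than the corresponding term needs alone, up to logarithms. The reason is that a conditional mean does not depend on a choice of norm, so one sequence of forecasts serves all three terms. An efficient implementation and the exact logarithmic factors remain open.

## APPENDIX

*Proof of Lemma 1:* We combine the online covers of [14] with an offset symmetrization of the kind used in [9]. Let $D={\rm diam}(K)$, which we may assume positive. For $\sigma>0$, let $\phi(\sigma)$ be the number of $j\le2n$ with $\sigma_j(K)\ge\sigma$.

*Step 1: predictors.* There is a family of at most $(1+2n(D/\sigma+2))^{\phi(\sigma)}$ deterministic online predictors with the following property. For every $x\in K$ and every sequence of $2n$ affine 1-Lipschitz functions, shown one at a time, some predictor estimates all their values at $x$ within $3\sigma$.

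To see this, maintain a set $K'\ni x$, initially $K$. Given $d$, divide $\mathbb R$ into intervals of length $\sigma$, and slice $K'$ according to the value of $d$. Predict the midpoint of an interval whose nonempty slice contains a deepest $\sigma$-tree among the slices. If the error exceeds $3\sigma$, make a *correction*: output the midpoint of the true interval, and replace $K'$ by its slice.

At a correction, the two intervals are at least $2\sigma$ apart. If both slices contained trees as deep as the deepest in $K'$, joining them under a root $d-{\rm const}$ would give a deeper one. So every correction lowers the maximal depth, and there are at most $\phi(\sigma)$ corrections. A predictor is specified by the times and intervals of its corrections, which gives the count.

*Step 2: symmetrization.* Given the whole outcome, draw independent functions $d_j'$ from the conditional laws of $d_j$ given $\mathcal G_j$. Put $\xi_j=d_j(x^\star)$ and $\xi_j'=d_j'(x^\star)$. Then $\mathbb E\xi_j'=\mathbb Ed_j(\zeta_j)$. Given $\mathcal G_j$ and the earlier copies, $d_j$ and $d_j'$ are independent and identically distributed. Show each pair to the predictors in a uniformly random order.

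Let $\chi=1/12$, fix $\beta>0$, and take $\sigma=\chi\beta/3$. For a fixed predictor, let $I_j$ and $I_j'$ indicate that its estimates for $d_j$ and $d_j'$ exceed $\beta$. These indicators are conditionally exchangeable. Since $e^{\chi/2}+e^{-\chi(1+\chi)/2}\le2$, the process
$$\exp\Big(\frac\chi2\sum_j\big(I_j'-(1+\chi)I_j\big)\Big)$$
is a supermartingale.

Sum over the predictors, apply Jensen's inequality, and use a predictor that is accurate for $x^\star$. For $\beta\ge D/n$ this gives
$$\sum_j\mathbb P\big(\xi_j'>(1+\chi)\beta\big)\le(1+\chi)\sum_j\mathbb P\big(\xi_j>(1-\chi)\beta\big)+C\log(2n)\,\phi(\chi\beta/3).$$

*Step 3: integration.* Integrate over $\beta\ge D/n$. The omitted range contributes at most $D=2S_1(K)$ to the left side. Also $\int_0^\infty\phi=S_{2n}(K)\le2S_n(K)$, and $(1+\chi)^2/(1-\chi)\le4/3$. Hence
$$\mathbb E\sum_j(\xi_j')_+\le\tfrac43\,\mathbb E\sum_j(\xi_j)_++\tfrac12\Gamma_n(K).$$
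Reversing signs and exchanging the roles of the two copies gives
$$\mathbb E\sum_j(\xi_j)_-\le\tfrac43\,\mathbb E\sum_j(\xi_j')_-+\tfrac12\Gamma_n(K).$$
Together these yield $\mathbb E\sum_j(\xi_j'-\xi_j)\le\frac13\mathbb E\sum_j|\xi_j|+\Gamma_n(K)$. $\square$

*Proof of Lemma 2:* Let $M=\sum_j(e_j-\mathbb E[e_j|\mathcal G_j])$, and let $r'$ be the exponent conjugate to $r$. The left side equals $-\mathbb E\langle M,x^\star\rangle$, which is at most $\mathbb E\Vert M\Vert_{r'}$.

Put $v_i=\sum_je_{j,i}^2$. Bessel's inequality gives $v_i\le1$, and $\sum_iv_i\le n$. Since $\exp(\xi-\xi^2)\le1+\xi$ for $|\xi|\le1/2$, successive conditioning gives $\mathbb E\exp(\pm M_i/2-v_i/4)\le1$. Therefore
$$\mathbb E\big[(\cosh(M_i/2)-1)\exp(-v_i/4)\big]\le\mathbb Ev_i/4,$$
and so $\sum_i\mathbb E(\cosh(M_i/2)-1)\le n$.

For $k\ge2$ we have $|\xi|^k\le(Ck)^k(\cosh\xi-1)$. Hence $\mathbb E\Vert M\Vert_k\le Ckn^{1/k}$. Take $k=\min\{r',2+\log n\}$. $\square$
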